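# Fast and Mind Change Optimal Inference of Unions of Regular Patterns with Bounded Constant Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cano and García infer unbounded unions of regular patterns with constant segments of length at most $k$, over $s\ge2$ letters, by building an automaton from a positive sample of size $N$ in time $O(Ns^{k+2})$. We place these languages in a strictly smaller class than theirs and obtain an algorithm that takes time $O((k+s)N)$ and never needs more examples. Its ordinal mind change bound is $\omega^{\omega^{s^k-s^{k-1}}}\cdot s^{2k}+(s+\dots+s^k)$, and we prove that no learner has a smaller one. Its hypotheses are automata. For $k\ge6$ and $s\ge4$, no consistent and conservative polynomial time learner can output unions of such patterns instead, unless P = NP.

## 1 Introduction

Angluin's pattern languages [1] are a basic example of a class that can be identified from positive data. Their unbounded unions cannot be identified, even if no variable is repeated. Shinohara and Arimura [2] recovered identifiability by allowing at most $k$ consecutive constants in such regular patterns. We write $\mathcal{RPL}_k^+$ for the resulting class and $s\ge2$ for the size of the alphabet.

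Cano and García [3] made this result algorithmic. They proved that $\mathcal{RPL}_k^+$ is included in the class $\mathcal{LJ}_{k+1}^+$ of languages of dot-depth 1/2 [4], and they infer the latter by a cascade product. For a sample of size $N$, their time bound is $O(Ns^{k+2})$.

De Brecht and Yamamoto [5] studied the same inference problem by counting mind changes with ordinals. They gave upper and lower bounds between $\omega^\omega$ and $\omega^{\omega^\omega}$, depending on $k$ and $s$. To our knowledge the exact value has not been determined.

In this paper we improve both lines of work with one algorithm. We find a class $\mathcal U_k$ with $\mathcal{RPL}_k^+\subseteq\mathcal U_k\subsetneq\mathcal{LJ}_{k+1}^+$ and infer it with update time $O((k+s)N)$. The algorithm is correct on every sample on which that of [3] is correct, and it can need exponentially fewer examples. Its mind change bound is

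$$\mu=\omega^{\omega^{d}}\cdot s^{2k}+(s+s^2+\dots+s^k),\qquad\text{where } d=s^k-s^{k-1}.$$

We show that $\mu$ is the exact mind change complexity of $\mathcal{RPL}_k^+$, whereas the algorithm of [3] needs at least $\omega^{\omega^{sd}}$.

Both algorithms return automata rather than patterns. We also show that, for $k\ge6$ and $s\ge4$, a consistent and conservative learner cannot return unions of the patterns in polynomial time unless P = NP.

Several of our tools are known. Words are read as sequences of segments as in [3, 4], and our order on words is a variant of those used for dot-depth 1/2 [6] and of the loop insertion orders of [7]. Learning by closures and bounding mind changes by order types come from [5]. Our counter adapts the analysis of the subword order in [8, 9], which essentially covers $k=1$.

## 2 Preliminaries

Throughout, $\Sigma$ is an alphabet of $s\ge2$ letters, among them $a$ and $b$, and $k\ge1$. The numbers $d$ and $\mu$ are as above.

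### 2.1 Formal Languages

A *segment* of a word is a contiguous part of it. We write $x\mid y$ if $x$ is a *subword* of $y$, that is, if $x$ results from $y$ by deleting letters. By Higman's theorem [10], every set of words over a finite alphabet has finitely many minimal elements for $\mid$.

For $|x|\ge k$, the prefix and suffix of length $k$ of $x$ are $Pr_k(x)$ and $Suf_k(x)$. We denote by $\tau_k(x)$ the word over $\Sigma^k$ that lists the $|x|-k+1$ segments of length $k$ of $x$ in order.

Put $C(x)=\{x\}$ if $|x|\le k$, and otherwise

$$C(x)=\{y : |y|>k,\ Pr_k(y)=Pr_k(x),\ Suf_k(y)=Suf_k(x),\ \tau_{k+1}(x)\mid\tau_{k+1}(y)\}.$$

The class $\mathcal{LJ}_{k+1}^+$ consists of the finite unions of sets $C(x)$. On a sample $S$, the algorithm of [3] for $\mathcal{RPL}_k^+$ returns an automaton for $\bigcup_{x\in S}C(x)$.

### 2.2 Pattern Languages

The variables of a regular pattern are distinct, so we write each as $*$. A regular pattern is then $p=u_0*u_1*\cdots*u_n$, with $n\ge0$ and $u_i\in\Sigma^*$. As in [3], its language is $L(p)=u_0\Sigma^*u_1\cdots\Sigma^*u_n$. The $u_i$ are its *pieces*, and $p$ is *$k$-bounded* if every $|u_i|\le k$. The class $\mathcal{RPL}_k^+$ consists of the nonempty finite unions of languages of $k$-bounded patterns.

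### 2.3 Learning

A *presentation* of $L$ is an infinite sequence of examples whose range is $L$. A learner *identifies* a class if, on each presentation of each member $L$, its hypotheses are eventually one fixed description of $L$ [11]. It is *consistent* if after each example it gives a hypothesis containing all the examples read. It is *conservative* if it changes its hypothesis only on an example outside that hypothesis. Its *update time* is the time spent on the latest example, measured in terms of the sum $N$ of $|x|+1$ over the examples read.

A *mind change* replaces a hypothesis by a different one, so the first hypothesis is not counted. A learner has *mind change bound* $\alpha$ on a class if an ordinal counter $\le\alpha$ can be attached to the initial segments of the presentations, so that it never increases and it decreases at each mind change [12, 13]. The counters we construct are computable. Our lower bounds do not assume computability.

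## 3 Inferring $\mathcal U_k$

In this section we define the class $\mathcal U_k$ and build small nondeterministic finite automata (NFAs) for its languages.

**Definition 1.** We write $x\sqsubseteq y$ if either $x=y$, or else $|x|,|y|>k$, $Pr_k(x)=Pr_k(y)$, $Suf_k(x)=Suf_k(y)$ and $\tau_k(x)\mid\tau_k(y)$. Let ${\uparrow}S$ be the set of words that lie above some word of $S$. The class $\mathcal U_k$ consists of the nonempty languages $L$ with $L={\uparrow}L$.

This is a partial order, and by Higman's theorem every language has finitely many minimal words for it. Also, $x\sqsubseteq y$ implies $uxv\sqsubseteq uyv$. When $x\sqsubseteq y$ and $|x|>k$, the word $\tau_k(x)$ has at least two symbols. We may therefore choose its embedding in $\tau_k(y)$ to send the first symbol to the first and the last to the last.

The next automaton does not store the last letters it has read. Instead it moves backwards in $x$ and reads them again.

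**Definition 2.** Let $x=a_1\cdots a_n$. For $k\le i<n$, let $v_i=a_{i-k+2}\cdots a_i$, a word of length $k-1$. An integer $p$ with $1\le p\le k-1$ is a *period* of $v_i$ if the prefix and the suffix of $v_i$ of length $k-1-p$ are equal. The NFA $\mathcal A_x$ has *main* states $0,\dots,n$, with $0$ initial and $n$ final, and a state $i'$ for each $k\le i<n$. Its transitions are:

- (a) from $i-1$ to $i$ on $a_i$, for $1\le i\le n$;
- (b) for $k\le i<n$, from $i$ to $i'$ and from $i'$ to $i'$ on every letter, and from $i'$ to $i-k+2$ on $a_{i-k+2}$;
- (c) for $k\le i<n$ and each period $p$ of $v_i$, from $i$ to $i-p+1$ on $a_{i-p+1}$.

**Proposition 1.** *$L(\mathcal A_x)={\uparrow}\{x\}$.*

*Proof.* This is clear if $n\le k$, so let $n>k$.

Suppose $x\sqsubseteq y$. There are positions $k=t_k<\dots<t_n=|y|$ such that the first $t_i$ letters of $y$ end with $a_{i-k+1}\cdots a_i$. The letters after position $t_i$, up to $t_{i+1}$, form a word $za_{i+1}$ such that $v_iz$ ends with $v_i$. This word leads from state $i$ to state $i+1$:

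- If $z$ is empty, use (a).
- If $1\le|z|\le k-1$, then $p=|z|$ is a period of $v_i$ and $z=a_{i-p+1}\cdots a_i$. Use (c) and then (a).
- If $|z|\ge k$, then $z=z'v_i$ with $z'$ nonempty. Go to $i'$ on $z'$, and read $v_ia_{i+1}$ by (b) and (a).

So $y$ is accepted.

Conversely, take an accepting run on $y$, and let $t_m$ be the first time it enters the main state $m$. No transition skips a main state forwards, so $k=t_k<\dots<t_n=|y|$. Before time $t_m$ the run visits only states $i$ and $i'$ with $i<m$.

Fix $m\ge k$. We claim that whenever the run is in a main state $j\ge m-k$ at a time $\le t_m$, the input read ends with $a_{m-k+1}\cdots a_j$. We use induction on time. The case $j=m-k$ is trivial. Otherwise the last letter read is $a_j$, and we must show that the input before it ends with $a_{m-k+1}\cdots a_{j-1}$.

For a transition (a) this is the induction hypothesis. For (b) we have $j=i-k+2\le m-k+1$, so the word is empty. For (c) we have $j-1=i-p$ with $i<m$. By induction the earlier input ends with $a_{m-k+1}\cdots a_i$. This is a suffix of $v_i$, so it has period $p$ and therefore ends with $a_{m-k+1}\cdots a_{i-p}$. The claim follows.

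Taking $j=m$ shows that $a_{m-k+1}\cdots a_m$ ends at position $t_m$ of $y$ for every $m\ge k$. Hence $x\sqsubseteq y$. $\square$

---

**Algorithm 1.** $\mathcal U_k$ Inference

**Input:** a positive integer $k$ and a presentation

**Output:** after each example, an NFA $\mathcal A$ for ${\uparrow}S$, where $S$ is the set of examples read

**Method:**

$B=\emptyset$; $\mathcal A=$ the automaton without states

**For** each example $y$ **Do**

&emsp;**If** no $x\in B$ satisfies $x\sqsubseteq y$ **Then**

&emsp;&emsp;add $y$ to $B$, and add a disjoint copy of $\mathcal A_y$ to $\mathcal A$

&emsp;**Output** $\mathcal A$

---

**Proposition 2.** *Algorithm 1 identifies $\mathcal U_k$ consistently and conservatively. Its hypotheses have at most $2N$ states, and its update time is $O((k+s)N)$.*

*Proof.* By Proposition 1, $L(\mathcal A)={\uparrow}B={\uparrow}S$. This gives consistency and conservativeness. Once the finitely many minimal words of the target have appeared, $\mathcal A$ is correct and no longer changes.

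The automaton $\mathcal A_y$ has at most $2|y|+1$ states and $O((k+s)|y|)$ transitions. It is built within the same time, because the periods of each $v_i$ are found in time $O(k)$ by the Knuth–Morris–Pratt method [14].

The test takes time $O(sN)$. A suffix tree [14] of the words of $B\cup\{y\}$ numbers their segments of length $k$ so that two segments get the same number exactly when they are equal. Words of length at most $k$, prefixes and suffixes are compared directly. For the remaining $x\in B$ we test $\tau_k(x)\mid\tau_k(y)$ greedily and simultaneously. Each $x$ waits in the bucket of the next segment it needs, and each symbol of $\tau_k(y)$ advances the words then waiting in its bucket by one step. There are $O(N)$ steps in all. $\square$

If a whole sample $S$ is given at once, the union of the $\mathcal A_x$ with $x\in S$ accepts ${\uparrow}S$ and is built in total time $O((k+s)N)$.

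## 4 Counting Mind Changes

Let $G$ be the de Bruijn graph with vertex set $\Sigma^{k-1}$ and edge set $E=\Sigma^k$. Each edge goes from its prefix to its suffix. The map $\tau_k$ is a bijection from the words of length at least $k$ onto the nonempty walks of $G$.

A *region* is a strongly connected subgraph $H$ with at least one edge. Put $\delta(H)=|E(H)|-|V(H)|\ge0$. Then $G$ is a region and $\delta(G)=d$.

If $H'\subsetneq H$ are regions, then $\delta(H')<\delta(H)$. This is clear if they have the same vertices. Otherwise $H$ has an edge leaving $V(H')$, and also an edge out of each vertex outside $V(H')$.

A *product* is an expression $X=X_1\cdots X_n$ in which each factor is a single edge or a set $E(H)^*$ with $H$ a region. Its *weight* $\|X\|$ is the natural sum of the ordinals $\omega^{\delta(H)}$ over its starred factors. Recall that the natural sum $\oplus$ adds Cantor normal forms like polynomials.

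**Lemma 1.** *Given a product $X$ and $x\in X$, one can compute finitely many products of smaller weight that together contain every walk $y\in X$ with $x\nmid y$. Each is obtained by replacing one starred factor of $X$ by a product.*

*Proof.* Write $x=x_1\cdots x_n$ and $y=y_1\cdots y_n$ with $x_i,y_i\in X_i$. For some $i$ we have $x_i\nmid y_i$, and then $X_i=E(H)^*$ for a region $H$. Let $x_i=f_1\cdots f_m$ with $f_l\in E$. Greedy matching gives

$$y_i=z_1f_1z_2\cdots f_{t-1}z_t,$$

where $t\le m$ and $f_l$ does not occur in $z_l$.

The walk $z_l$ passes through at most $|V(H)|$ strong components of $H-f_l$, joined by single edges. Every region of $H-f_l$ has a smaller $\delta$ than $H$. So $y_i$ belongs to a product with at most $m(2|V(H)|+1)$ factors and weight less than $\omega^{\delta(H)}$. There are finitely many such products. We substitute each of them for $X_i$, and we do so for every starred $X_i$. $\square$

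**Proposition 3.** *Algorithm 1 has mind change bound $\mu$.*

*Proof.* We maintain a finite list of products, each beginning and ending with a single edge. Together they contain $\tau_k(y)$ for all $y\notin{\uparrow}B$ with $|y|>k$. Initially the list consists of the $s^{2k}$ products $fE^*f'$ with $f,f'\in E$.

When a word $x$ with $|x|>k$ enters $B$, choose a product $X$ of the list containing $\tau_k(x)$, and replace it by the products of Lemma 1. If $\tau_k(y)\in X$, then $x$ and $y$ have the same prefix and the same suffix of length $k$. So $x\not\sqsubseteq y$ implies $\tau_k(x)\nmid\tau_k(y)$, and the list keeps its property.

Let $\Phi$ be the natural sum of $\omega^{\|X\|}$ over the list. The ordinal $\Phi+|\Sigma^{\le k}\setminus B|$ decreases whenever $B$ grows. It starts at $\omega^{\omega^d}\cdot s^{2k}+|\Sigma^{\le k}|=\mu+1$. The first example always enters $B$, so it is at most $\mu$ when the first hypothesis is given. $\square$

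We now prepare the lower bound. There is a chain of regions $H_0\subset H_1\subset\dots\subset H_d=G$ in which $H_0$ is the loop $e_0=a^k$ at the vertex $o=a^{k-1}$. Indeed, to a region $H\neq G$ we can add a new edge starting in $H$ and a shortest path from its end back to $H$. This raises $\delta$ by exactly one.

For $i\ge1$ choose an edge $e_i$ of $H_i$ outside $H_{i-1}$. Let $\gamma_i$ consist of $e_0^k$, a shortest path in $H_i$ from $o$ to the start of $e_i$, the edge $e_i$, and a shortest path in $H_i$ back to $o$. This closed walk contains $e_i$ exactly once.

Say that $f_1\cdots f_n\in E^*$ is *spaced* in $x$ if $x\in E^{\ge k}f_1E^{\ge k}f_2\cdots E^{\ge k}f_nE^*$. This relation is compatible with concatenation, and $e_i$ is spaced in $\gamma_i$.

**Lemma 2.** *Let $0\le i\le d$ and $t\ge0$. There are closed walks $x_\alpha$ at $o$ in $H_i$ and words $\pi_\alpha$ spaced in $x_\alpha$, for $\alpha<\omega^{\omega^i}$, such that $\pi_\alpha\nmid ux_\beta v$ whenever $\beta<\alpha$ and $u,v\in E^{\le t}$.*

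*Proof.* We use induction on $i$. For $i=0$ take $\pi_n=e_0^{m_n}$ and $x_n=e_0^{(k+1)m_n}$, where $m_0=1$ and $m_{n+1}=(k+1)m_n+2t+1$.

Let $i\ge1$, and put $e=e_i$, $\gamma=\gamma_i$, $\theta=\omega^{\omega^{i-1}}$ and $r=4t+1$. Let $y_\xi$ and $\rho_\xi$, for $\xi<\theta$, be the walks and words given by the lemma for $i-1$ with $|\gamma|$ in place of $t$. None of them contains $e$.

Order the finite sequences of ordinals below $\theta$ by length and then lexicographically. The order type is $\theta^\omega=\omega^{\omega^i}$, so we may use these sequences as indices. For $\alpha=(\xi_1,\dots,\xi_n)$ put

$$x_\alpha=\gamma\,(y_{\xi_1}\gamma)^r\cdots(y_{\xi_n}\gamma)^r,\qquad \pi_\alpha=e\,(\rho_{\xi_1}e)^r\cdots(\rho_{\xi_n}e)^r.$$

Then $\pi_\alpha$ is spaced in $x_\alpha$.

Suppose that $\pi_\alpha\mid ux_\beta v$ with $\beta=(\eta_1,\dots,\eta_{n'})<\alpha$. Counting the occurrences of $e$ gives $rn\le rn'+2t$. Hence $n'=n$, and $\eta_j<\xi_j$ for some $j$.

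Number the occurrences of $e$ in $\pi_\alpha$ from $0$ to $rn$. Number those in $ux_\beta v$ consecutively, so that the ones in $x_\beta$ also get $0,\dots,rn$. The embedding sends occurrence $l$ to occurrence $l+\sigma_l$, where $-t\le\sigma_0\le\dots\le\sigma_{rn}\le t$.

There are $2t+1$ indices $l$ with $r(j-1)+t<l\le rj-t$, so one of them has $\sigma_{l-1}=\sigma_l$. For this $l$ we have $r(j-1)<l+\sigma_l\le rj$. The copy of $\rho_{\xi_j}$ between occurrences $l-1$ and $l$ therefore embeds in $\gamma y_{\eta_j}\gamma$. This contradicts the induction hypothesis. $\square$

**Proposition 4.** *Let $f,f'\in\Sigma^k$. There are words $w_\alpha$ and $k$-bounded patterns $p_\alpha=f*\cdots*f'$, for $\alpha<\omega^{\omega^d}$, such that:*

1. *$w_\alpha$ is obtained from $p_\alpha$ by substituting nonempty words;*
2. *if $\beta<\alpha$, then $w_\beta\notin L(p_\alpha)$ and $\tau_k(w_\alpha)\nmid\tau_k(w_\beta)$.*

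*Proof.* Choose a walk $u$ that begins with $f$ and ends at $o$. Choose a walk $v$ of length greater than $k$ that starts at $o$ and ends with $f'$. Apply Lemma 2 with $i=d$ and $t=\max(|u|,|v|)$.

Define $w_\alpha$ by $\tau_k(w_\alpha)=ux_\alpha v$. If $\pi_\alpha=f_1\cdots f_n$, put $p_\alpha=f*f_1*\cdots*f_n*f'$. The edges $f,f_1,\dots,f_n,f'$ occur in $\tau_k(w_\alpha)$ with at least $k$ edges between any two. The corresponding segments of $w_\alpha$ are thus separated by nonempty words, which gives (1). If either assertion of (2) failed, we would have $\pi_\alpha\mid ux_\beta v$. $\square$

## 5 Inferring Unions of Patterns with Bounded Constant Segments

We can now prove the main result.

**Theorem 1.** *Let $s\ge2$ and $k\ge1$.*

1. *$\mathcal{RPL}_k^+\subseteq\mathcal U_k\subsetneq\mathcal{LJ}_{k+1}^+$.*
2. *Algorithm 1 identifies $\mathcal{RPL}_k^+$ consistently and conservatively, with update time $O((k+s)N)$ and at most $2N$ states. If the algorithm of [3] is correct on a sample of a language of $\mathcal{RPL}_k^+$, then so is Algorithm 1.*
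3. *Algorithm 1 has mind change bound $\mu$, and no learner identifies $\mathcal{RPL}_k^+$ with a smaller bound.*
4. *The algorithm of [3] has no mind change bound below $\omega^{\omega^{sd}}$ on $\mathcal{RPL}_k^+$.*

*Proof.* (1) Let $p=u_0*\cdots*u_n$ be $k$-bounded, $x\in L(p)$, $x\sqsubseteq y$ and $x\ne y$. Put $\ell=|x|-k>0$. For $0\le j\le\ell$, the segment of length $k$ at offset $j$ of $x$ occurs in $y$ at offset $j+\sigma(j)$, where $\sigma$ is nondecreasing, $\sigma(0)=0$ and $\sigma(\ell)=|y|-|x|$.

Let $u_i$ be matched at offset $t_i$ of $x$. This occurrence lies inside the segment of length $k$ at offset $j_i=\min(t_i,\ell)$. So $u_i$ occurs in $y$ at offset $t_i+\sigma(j_i)$. Since $0=j_0\le\dots\le j_n=\ell$, the word $y$ begins with $u_0$ and ends with $u_n$, and no gap between consecutive pieces has become shorter. Hence $y\in L(p)$, which proves the first inclusion.

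Next we show that $C(x)\subseteq{\uparrow}\{x\}$. Let $|x|>k$ and $y\in C(x)$. Delete the last letter of each symbol in $\tau_{k+1}(x)\mid\tau_{k+1}(y)$, and append the common suffix of length $k$ as a last symbol. This gives $\tau_k(x)\mid\tau_k(y)$.

Every $L\in\mathcal U_k$ is therefore the union of the sets $C(x)$ with $x\in L$. Finitely many of them suffice, by Higman's theorem. The inclusion is strict because $a^{k+1}\sqsubseteq a^kba^k\notin C(a^{k+1})$.

(2) The first assertion follows from (1) and Proposition 2. For the second, a sample $S$ of $L$ satisfies $\bigcup_{x\in S}C(x)\subseteq{\uparrow}S\subseteq L$.

(3) The upper bound is Proposition 3. For the lower bound, list the $s^{2k}$ families of Proposition 4 one after another. Then list the pairs $(w,w)$ with $w\in\Sigma^{\le k}$, regarding $w$ as a pattern without variables. Different families have different prefixes or suffixes. So we obtain pairs $(w_\alpha,p_\alpha)$, for $\alpha\le\mu$, such that $w_\alpha\in L(p_\alpha)$, and $w_\beta\notin L(p_\alpha)$ for $\beta<\alpha$.

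Suppose a learner has a bound below $\mu$, and put $\alpha_0=\mu$. Given $\alpha_0>\dots>\alpha_n$, continue the input as a presentation of

$$L_n=L(p_{\alpha_0})\cup\dots\cup L(p_{\alpha_n})$$

until the learner describes $L_n$. Let $\alpha_{n+1}$ be its counter at that moment. We have $\alpha_1<\alpha_0$ by assumption. For $n\ge1$, the word $w_{\alpha_n}$ lies in $L_n\setminus L_{n-1}$, so a mind change has occurred and $\alpha_{n+1}<\alpha_n$. This produces an infinite decreasing sequence of ordinals, which is impossible.

(4) Replacing $k$ by $k+1$ replaces $d$ by $sd$. Proposition 4 thus gives words $w_\alpha$, for $\alpha<\omega^{\omega^{sd}}$, with $w_\beta\notin C(w_\alpha)$ whenever $\beta<\alpha$. Suppose the algorithm has a bound $\alpha<\omega^{\omega^{sd}}$. Present $w_{\alpha+1}$, and then repeatedly present $w_\beta$, where $\beta$ is the current counter. Every finite sequence begins a presentation of $\Sigma^*\in\mathcal{RPL}_k^+$. Each example after the first forces a mind change, so the counter decreases forever. $\square$

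In [2], variables are replaced by nonempty words. The exact bound carries over to this convention.

**Corollary 1.** *If patterns are nonempty and variables stand for nonempty words, Theorem 1(1)–(3) hold with the predecessor of $\mu$ in place of $\mu$.*

*Proof.* In the proof of (1) no gap becomes shorter, and Proposition 4 uses only nonempty substitutions. The empty word belongs to no language of the class. We omit it from the counter of Proposition 3 and from the list in the proof of (3). $\square$

The dependence of the time on $k$ can be removed altogether if we give up conservativeness and the comparison of samples in Theorem 1(2).

**Corollary 2.** *A consistent learner identifies $\mathcal{RPL}_k^+$ by NFAs with update time $O(sN)$ and mind change bound $\mu$.*

*Proof.* Modify Algorithm 1 so that a new $\mathcal A_y$ receives only its transitions (a) and (b). When the test finds some $x\in B$ with $x\sqsubseteq y$, take the run on $y$ constructed in Proposition 1. Add to $\mathcal A_x$ the missing transitions (c) that this run uses, of which there are at most $|y|$.

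An update now takes time $O(sN)$, and $S\subseteq L(\mathcal A)\subseteq{\uparrow}S$. The set $B$ stabilizes, and only finitely many transitions can be added afterwards. So the learner converges to the target.

As a counter take $\omega\cdot\Phi+|\Sigma^{\le k}\setminus B|+m$, where $\Phi$ is as in Proposition 3 and $m$ counts the missing transitions (c) of the automata $\mathcal A_x$ with $x\in B$. It decreases at every change. It starts at $\mu+1$, because $d\ge1$ gives $\omega\cdot\omega^{\omega^d}=\omega^{\omega^d}$. $\square$

*Example 1.* Let $k=1$, and let $L=L(a*a*\cdots*a)$ with $n\ge2$ letters $a$. Algorithm 1 is correct as soon as it sees $a^n$. Now let $y$ be any of the $2^{n-1}$ words of $a\{a,ba\}^{n-1}$, and suppose $y\in C(x)$ with $x\in L$. Then $x$ has at least $n-1$ segments of length two that begin with $a$, and $y$ has exactly $n-1$. These two sequences of segments must coincide, and all other segments of length two are $ba$. Hence $x=y$, and the algorithm of [3] needs all $2^{n-1}$ words.

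## 6 Inferring with Patterns as Hypotheses

Polynomial update time alone is a weak requirement, since a learner may postpone its work [15]. It is therefore usual to ask also for consistency and conservativeness. In this section we show that the hypotheses then cannot be finite sets of $k$-bounded patterns, unless P = NP. We fix $k\ge6$ and $\Sigma\supseteq\{a,b,c,\#\}$.

A *constraint graph* with $R$ labels is a graph with at least one edge, in which each edge carries a set of allowed pairs of labels from $[R]=\{1,\dots,R\}$ for its ends. We use the following consequence of the PCP theorem and parallel repetition [16, 17], in the bounded degree form of [18].

**Theorem 2.** [16–18] *For every $\varepsilon>0$ there are constants $R$ and $D$ such that, for constraint graphs with $R$ labels and degree at most $D$, it is NP-hard to distinguish two cases: some labelling satisfies all edges, or every labelling satisfies at most a fraction $\varepsilon$ of them.*

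A *cut* of a word $v$ is a position between two consecutive letters. For a set $P$ of cuts, $v[P]$ is the pattern with a $*$ at each of them. Call $P$ *tight* if $v[P]$ is $k$-bounded and any two consecutive pieces have total length greater than $k$.

If $v\in L(p)$ with $p$ $k$-bounded, a tight $P$ with $L(v[P])\subseteq L(p)$ can be found in polynomial time. Match $p$ to $v$, take all cuts that are not inside a matched piece, and remove cuts for as long as the pattern stays $k$-bounded.

**The gadget.** Let $m=\lfloor k/2\rfloor\ge3$. For $x\in\{a,c\}$, let $M_x$ be the concatenation of the $k$ *markers* $b^{k-1}x,\ b^{k-2}xb,\ \dots,\ xb^{k-1}$. Put

$$g=b^{k-m}a^kb^{m+1},\qquad h=M_c\,g^k\,M_a,\qquad u=b^{k-1}c,$$

$$f=M_c\,b^{k-m}a^{2k-1}b^{m+1}M_a,\qquad e=b^{k-1}c\,b^{k-1}a.$$

The *fixed* cuts of $h$ are those after each marker and after each copy of $g$. This includes the position at the end of $h$, which will always be followed by $u$. Each copy of $g$ also has two *pairs* of *free* cuts: those after its letters number $k-1$ and $k$, and those after its letters number $k+1$ and $k+2$.

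Let $J$ be the set of the $4^k$ ways of choosing one cut from each pair. For $j\in J$, let $W_j$ be the set of chosen cuts. Let $Q_j$ consist of the fixed cuts and the free cuts outside $W_j$. We need three facts.

- The cuts $Q_j$ split $h$ into pieces of length at most $k$, since $|g|=2k+1$.
- A $k$-bounded splitting of $h$ that uses only fixed and free cuts contains some $W_j$. Indeed, it must cut both the first $k+1$ and the last $k+1$ letters of each $g$.
- The cuts $W_j$ split each run $a^k$ of $h$ into parts of length at most $m$. Indeed, the free cuts follow the letters number $m-1,m,m+1,m+2$ of the run, and $m\ge3$.

Let $I_j$ be the set of words obtained from $h$ by inserting arbitrary words at the cuts $Q_j$. Write $x\le y$ if $xu\sqsubseteq yu$. Let $T_j$ be the finite set of $\le$-minimal words of $I_j\setminus\{h\}$.

We have $f\le h$, because $a^{2k-1}\sqsubseteq a^k(b^{k+1}a^k)^{k-1}$. We have $e\le y$ for every $y\in I_j$, because $\tau_k(eu)$ lists the $2k$ markers followed by $u$. All these words begin with $u$. So $x_i\le y_i$ for all $i$ implies $x_1\cdots x_nu\sqsubseteq y_1\cdots y_nu$ for such words.

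**The sample.** Take a constraint graph as in Theorem 2, with $\varepsilon=16^{-k}$. A *cell* of a vertex $x$ is a pair $(x,\varphi)$ with $\varphi:[R]\to J$, as in the long code [19]. Number all cells $1,\dots,n$ and put $w=h^nu$. Cell $i$ corresponds to the $i$-th copy of $h$.

Let $x$ be a vertex, and let $\lambda$ be a labelling of $x$ and its neighbours that satisfies all edges at $x$. Call the cells of these vertices *examined*. A *term* for $(x,\lambda)$ is a word $v_1\cdots v_nu$ such that:

- if $i=(y,\varphi)$ is examined, then $v_i\in\{f\}\cup T_{\varphi(\lambda(y))}$, and $v_i\ne f$ for at least one cell of $x$;
- if $i$ is not examined but $i-1$ is, then $v_i\in\{f\}\cup\bigcup_jT_j$;
- in all other cases, $v_i=e$.

The sample $S$ consists of $w$ and all terms. Since $k$, $\Sigma$, $R$ and $D$ are constants, $S$ can be built in polynomial time.

For a set $W$ of cuts of $w$, let $z_W$ be $w$ with one $\#$ inserted at each cut of $W$.

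**Lemma 3.** *Let $v=v_1\cdots v_nu$ be a term, let $P$ be tight for $v$, and suppose $z_W\in L(v[P])$. Let $i$ be an examined cell and $j\in J$.*

1. *If $v_i\in T_j$, then $W$ contains a cut of $Q_j$ in cell $i$.*
2. *If $v_i=f$, then $W$ does not contain $W_j$ in cell $i$.*

*Proof.* The match embeds $v$ as a subword of $z_W$. Deleting all $b$ and $\#$ from $z_W$ leaves $(c^ka^{k^2+k})^nc$, which has $n+1$ blocks of $c$ and $n$ blocks of $a$.

Put $v_{n+1}=u$, and call the first $c$ of each $v_l$ *leading*. Between any two leading letters there is an $a$. So the leading $c$ of $v_l$ goes to the $l$-th block of $c$, and every $a$ of $v_l$ goes to the $l$-th block of $a$. If $l\le n$ and $v_l\ne e$, then $c^ka\mid v_l$, so the leading $c$ goes to the first letter of its block. The same holds trivially for $l=n+1$.

(1) Neither $v_i$ nor $v_{i+1}$ is $e$. So the part of $v$ between their leading letters embeds in the corresponding part of $z_W$. Both parts come from the same part of $w$. The first is obtained by inserting words, not all empty, at cuts of $Q_j$, and the second by inserting $\#$ at cuts of $W$. Counting the letters other than $\#$ shows that the inserted words consist of $\#$ only, and that the other letters are matched one to one. Every nonempty insertion is therefore at a cut of $W$.

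(2) Suppose $W$ contains $W_j$ in cell $i$. Then all runs of $a$ in that cell of $z_W$ have length at most $m$. Each piece of $v[P]$ thus contains at most $m$ letters of the run $a^{2k-1}$ of $v_i$. As $2k-1>3m$, at least four pieces meet this run, so two consecutive pieces lie inside it. Their total length is at most $2m\le k$, contrary to tightness. $\square$

**Theorem 3.** *Let $k\ge6$ and $s\ge4$ be fixed. Unless P = NP, no consistent and conservative learner with polynomial update time identifies $\mathcal{RPL}_k^+$ using finite sets of $k$-bounded regular patterns as hypotheses.*

*Proof.* Give such a learner the words of $S$, and let $L\supseteq S$ be the language of its last hypothesis. No $L'\in\mathcal{RPL}_k^+$ satisfies $S\subseteq L'\subsetneq L$. Otherwise we could continue with a presentation of $L'$, and the learner would never change its mind.

For each $v\in S$ compute a tight $P_v$ with $L(v[P_v])\subseteq L$. We decide the gap problem as follows. Reject unless, in every cell $(x,\varphi)$, the set $P_w$ contains some $W_j$. Fix such a $j=j(x,\varphi)$ for each cell. Call a label $\ell$ *alive* at $x$ if $\varphi(\ell)\ne j(x,\varphi)$ for all $\varphi$. Accept if every edge has an allowed pair of labels that are alive at its ends.

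Fewer than $|J|=4^k$ labels are alive at any vertex, since otherwise some $\varphi$ would map the alive labels onto $J$. So if we accept, choosing alive labels at random satisfies each edge with probability greater than $\varepsilon$. Negative instances are therefore rejected.

Now suppose a labelling $\lambda$ satisfies all edges. Let $K$ be the union of the languages $L(v[P_v])$ over all terms $v$. Let $Q$ consist of the cuts $Q_{\varphi(\lambda(y))}$ in each cell $(y,\varphi)$. The pattern $w[Q]$ is $k$-bounded.

Let $z\in L(w[Q])$ with $z\ne w$. Then $z=z_1\cdots z_nu$, where $z_i\in I_{\varphi(\lambda(y))}$ for $i=(y,\varphi)$, and $z_i\ne h$ in some cell of some vertex $x$. We can choose a term for $x$ and the restriction of $\lambda$ with $v_i\le z_i$ for all $i$. Wherever $e$ is not prescribed, take $f$ if $z_i=h$, and otherwise a word of $T_{\varphi(\lambda(y))}$ below $z_i$. This term lies below $z$, so $z\in K$ by Theorem 1(1).

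It follows that $K\cup\{w\}=K\cup L(w[Q])$ belongs to $\mathcal{RPL}_k^+$. It contains $S$ and is contained in $L$, so it equals $L$. Consequently, for every nonempty $W\subseteq P_w$, we have $z_W\in L(v[P_v])$ for some term $v$.

First let $W$ be a single cut. Every term has an examined cell with $v_i\in T_j$ for some $j$, so by Lemma 3(1) this cut is fixed or free. Thus $P_w$ has only fixed and free cuts, and it contains some $W_j$ in every cell.

Next take an edge $xy$. Let $W$ consist of the cuts $W_{j(x,\varphi)}$ and $W_{j(y,\varphi)}$ in all cells of $x$ and $y$. Let the term matching $z_W$ be a term for $(x',\lambda')$. By Lemma 3(1), $x'\in\{x,y\}$. So the cells of $x$ and $y$ are examined, and $\lambda'$ satisfies the edge $xy$.

Suppose $\lambda'(y)$ is not alive at $y$. Then some cell $i=(y,\varphi)$ has $\varphi(\lambda'(y))=j(y,\varphi)$. Calling this value $j$, we have $v_i\in\{f\}\cup T_j$. But in this cell $W$ equals $W_j$, which is disjoint from $Q_j$, so Lemma 3 excludes both possibilities. Hence $\lambda'(y)$ is alive at $y$, and likewise $\lambda'(x)$ at $x$. We therefore accept, and Theorem 2 gives P = NP. $\square$

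## 7 Conclusions

For all $k\ge1$ and $s\ge2$, unions of regular patterns with constant segments of length at most $k$ can be inferred with update time $O((k+s)N)$ and with the least possible ordinal mind change bound. The exponent $s^k-s^{k-1}$ in that bound is the number of edges minus the number of vertices of the de Bruijn graph.

For $k\ge6$ and $s\ge4$, a consistent and conservative polynomial time learner must use hypotheses other than sets of $k$-bounded patterns, unless P = NP. Some restriction on $k$ is needed here. For $k=1$ we have ${\uparrow}\{a_1\cdots a_n\}=L(a_1*\cdots*a_n)$, so Algorithm 1 can return patterns. We leave open the remaining cases, in which $k\ge2$ and either $k\le5$ or $s\le3$.

## References

1. Angluin, D.: Finding patterns common to a set of strings. J. Comput. Syst. Sci. **21** (1980) 46–62
2. Shinohara, T., Arimura, H.: Inductive inference of unbounded unions of pattern languages from positive data. Theoret. Comput. Sci. **241** (2000) 191–209
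3. Cano, A., García, P.: Finite automata and unions of regular patterns with bounded constant segments. In: CIAA 2005, LNCS **3845**, Springer (2006)
4. Pin, J.E., Weil, P.: The wreath product principle for ordered semigroups. Comm. Algebra **30** (2002) 5677–5713
5. de Brecht, M., Yamamoto, A.: Mind change complexity of inferring unbounded unions of pattern languages from positive data. In: ALT 2006. Journal version in Theoret. Comput. Sci. **411** (2010)
6. Glaßer, C.: Forbidden-Patterns and Word Extensions for Concatenation Hierarchies. Dissertation, Universität Würzburg (2001)
7. Zetzsche, G.: PTL-separability and closures for WQOs on words. arXiv:1802.07397 (2018)
8. de Jongh, D.H.J., Parikh, R.: Well-partial orderings and hierarchies. Indag. Math. **39** (1977) 195–207
9. Simpson, S.G.: Ordinal numbers and the Hilbert basis theorem. J. Symbolic Logic **53** (1988) 961–974
10. Higman, G.: Ordering by divisibility in abstract algebras. Proc. London Math. Soc. (3) **2** (1952) 326–336
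11. Gold, E.M.: Language identification in the limit. Information and Control **10** (1967) 447–474
12. Freivalds, R., Smith, C.H.: On the role of procrastination in machine learning. Inform. and Comput. **107** (1993) 237–271
13. Ambainis, A., Jain, S., Sharma, A.: Ordinal mind change complexity of language identification. Theoret. Comput. Sci. **220** (1999) 323–343
14. Gusfield, D.: Algorithms on Strings, Trees, and Sequences. Cambridge University Press (1997)
15. Pitt, L.: Inductive inference, DFAs, and computational complexity. In: Analogical and Inductive Inference, LNCS **397** (1989) 18–44
16. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45** (1998) 501–555
17. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27** (1998) 763–803
18. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45** (1998) 634–652
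19. Bellare, M., Goldreich, O., Sudan, M.: Free bits, PCPs, and nonapproximability: towards tight results. SIAM J. Comput. **27** (1998) 804–915
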